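# When the cross coupled controller has a unique oscillation: an inverse circle criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an inverse circle criterion under which the cross coupled controller of Che, Chaffey and Forni has at most one limit cycle. It covers stable linear networks of any order whose admittance consists of a capacitor, one slow inductive branch, and a fast remainder whose shifted Nyquist plot lies in a suitable disk. The feedback is any sigmoid with slope below the inverse DC gain. Up to an explicit threshold on the slope, the origin is globally asymptotically stable. Above it there is exactly one periodic orbit, which is exponentially stable and attracts all trajectories outside a manifold of codimension two. For RLC controllers the criterion needs only the hypotheses previously used to prove existence at large gain. For RC controllers it needs further conditions. We verify it for four published designs for a DC motor.

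## I. Introduction

The cross coupled oscillator sustains the motion of a resonant tank through the positive feedback of a transistor pair. Che, Chaffey and Forni [1] use it as an analog controller. A passive plant is connected across the pair, so the plant takes part in generating the rhythm that drives it. Their inverse circle criterion [1, Theorem 2] certifies 2-dominance of the closed loop. From it they derive conditions on RLC and RC controllers for a stable limit cycle at sufficiently large gain [1, Theorems 3 and 4].

A rhythm generator should also return to the same rhythm after a large disturbance. This paper provides a graphical test for that property. The test gives the exact gain at which oscillation starts, and it certifies that the oscillation is unique, hyperbolic and almost globally attracting.

Dominance theory [2], [3] and the earlier work of Smith [4], [5] reduce the asymptotic dynamics to a plane. As noted in [3, Remark 5.1], this does not settle uniqueness. The later results [6], [7] also give a stable periodic orbit, or convergence to some periodic orbit, without counting orbits. The closest result on a single global oscillation is that of Stan and Sepulchre [8], which covers passive Lur'e oscillators of any order for gains near a bifurcation value. For relay feedback, the global stability of a given cycle can be certified numerically [9]. Uniqueness at all gains is classical for planar Liénard equations [10], [11], and the recent criteria in [12] are also planar.

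We build on two planar ideas: Massera's comparison of a cycle with its dilations [10], and the use of a Lie bracket to determine a Floquet multiplier [13]. In higher dimension the planar reduction is not known explicitly, and dilations do not preserve it. The new step is to correct the dilation so that its bracket with the closed loop spans, together with the velocity, a plane inside the dominance cone. Every periodic orbit is then hyperbolic, and a continuation argument shows that every periodic orbit is stable.

Section II presents the model and Section III states the criterion. Section IV locates the onset of instability, and Section V completes the proof. Section VI treats RLC and RC controllers. It also corrects [1, Theorem 4] and shows that the hypotheses of [1, Theorem 2] alone allow several cycles. Section VII applies the results to a DC motor.

## II. The cross coupled loop

Let $Z(s)$ be the impedance of the controller and $P(s)$ the admittance of the plant. Following [1], the circuit is the positive feedback loop of $G=1/Y$, where

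$$Y(s)=Z^{-1}(s)+2P(s),$$

with the characteristic of the transistor pair,

$$\varphi(v)=\begin{cases}\sqrt{k_nI}\,v\sqrt{1-k_nv^2/(4I)},& v^2\le 2I/k_n,\\ I\,\mathrm{sgn}(v),&\text{otherwise.}\end{cases}\tag{1}$$

Here $k_n$ is the transistor gain and $I$ is the supply current.

**Definition 1.** A *sigmoid of slope* $K>0$ is a bounded $C^1$ function $\varphi$ such that $\varphi(0)=0$, $0\le\varphi'(v)<\varphi'(0)=K$ for $v\neq0$, and $\varphi'$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

The function (1) is a sigmoid of slope $\sqrt{k_nI}$. We do not require sigmoids to be odd.

We consider real rational admittances of the form

$$Y(s)=Cs+\frac{1}{L(s+a)}+Q(s),\qquad C,L>0,\quad a\ge0,\tag{2}$$

where $Q$ is proper and has no pole at $-a$. With an RLC controller, the second term is the inductor and $a=0$. With an RC controller, it is a slow mode of the plant. We assume that all poles of $G$ have negative real part. This holds for both controllers when the plant is passive, because then $\Re Y\ge1/R$ in the right half plane.

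Let $(A_q,B_q,C_q,D_q)$ be a minimal realization of $Q$. The closed loop has state $x=(v,i,\xi)\in\mathbb R^n$ and reads

$$\begin{aligned}C\dot v&=\varphi(v)-i-D_qv-C_q\xi,\\ L\,di/dt&=v-aLi,\\ \dot\xi&=A_q\xi+B_qv.\end{aligned}\tag{3}$$

We write this as $\dot x=f(x)=Ax+b\varphi(v)$, with $b=(1/C,0,0)$. Since $A$ is Hurwitz and $\varphi$ is bounded, all trajectories are bounded in forward time.

For a vector $z=(z_v,z_i,z_\xi)$, set $\bar z=(z_v,z_i)$ and $A_kz=Az+kz_vb$. Then

$$\det(sI-A_k)=\frac{s+a}{C}\det(sI-A_q)\,(Y(s)-k).\tag{4}$$

We put $\bar K=1/G(0)$, with $\bar K=\infty$ when $a=0$. Periodic orbits are always understood to be nonconstant.

## III. Control design for a unique oscillation

### A. Consequences of dominance

Let $N(z)=|\bar z|^2-\|z_\xi\|^2$, where both norms come from inner products, and let $|z|^2=|\bar z|^2+\|z_\xi\|^2$. Suppose that there are $\lambda,\varepsilon>0$ such that

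$$\dot N+2\lambda N\ge\varepsilon|z|^2\quad\text{along }\dot z=A_kz\tag{5}$$

for all $k$ in an interval containing $[0,K]$. This is strict 2-dominance in the sense of [2], with the sign of the form reversed.

The inequality is pointwise, so it also holds for time-varying gains $k(t)$ in that interval. It therefore applies to solutions of (3), to their differences, and to solutions of the variational equation. The next lemma collects known consequences [2], [4], with short proofs.

**Lemma 1.** Assume (5).

(a) If $N(z(t_0))>0$, then $N(z(t))>0$ for $t\ge t_0$. A nonzero solution that is bounded on $\mathbb R$ has $N(z(t))>0$ for all $t$.

(b) If $k(t)$ has period $T$, the monodromy matrix $\Phi$ has an invariant splitting $\mathbb R^n=E\oplus F$ with $\dim E=2$. On $E$ the multipliers have modulus greater than $e^{-\lambda T}$ and $N$ is positive definite. On $F$ they have modulus less than $e^{-\lambda T}$ and $N$ is negative definite.

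(c) Let $\mathcal A$ be the union of the trajectories of (3) that are bounded on $\mathbb R$. The map $x\mapsto\bar x$ is injective on $\mathcal A$ and sends these trajectories to trajectories of a planar Lipschitz system. Every nonempty compact invariant set without equilibria contains a periodic orbit.

*Proof.* (a) For a nonzero solution, $e^{2\lambda t}N(z(t))$ is strictly increasing. If the solution is bounded, this function tends to zero as $t\to-\infty$.

(b) We have $N(e^{\lambda T}\Phi z)>N(z)$ for $z\ne0$, also for the Hermitian extension of $N$. Hence $e^{\lambda T}\Phi$ has no eigenvalue on the unit circle. Iterating it forward on its stable subspace $F$, and backward on its unstable subspace $E$, gives the signs of $N$. The signature of $N$ gives the dimensions.

(c) By (a), $N(x-y)>0$ for distinct $x,y\in\mathcal A$. Thus $\xi$ is a Lipschitz function of $\bar x$ on $\mathcal A$. Extend it to a Lipschitz function on $\mathbb R^2$ and substitute it into the equations for $\bar x$. This gives the planar system. The last claim follows from the Poincaré–Bendixson theorem and injectivity. ∎

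### B. The criterion

**Theorem 1 (Inverse circle criterion for uniqueness).** Let $Y$ have the form (2), with $G=1/Y$ stable. Suppose that there are $\lambda>a$ and $0<m<M$ such that:

1. all poles of $Q$ satisfy $\Re s<-\lambda$;
2. the Nyquist plot of $Q(s-\lambda)$, including $Q(\infty)$, lies in the open disk with diameter $[\lambda C-M,\ \lambda C-m]$;
3. the numbers $\sigma=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}$ and $h=\sqrt{M/(\lambda C)}$ satisfy

$$\sigma^2+a^2LC\,(1+\sigma+2\sigma h)^2<1.$$

Then there is exactly one $\omega_*>0$ for which $Y(j\omega_*)$ is real and nonnegative, and $K_*=Y(j\omega_*)$ lies in $(0,\bar K)$. For every sigmoid of slope $K<\bar K$, the following hold.

(i) If $K\le K_*$, the origin of (3) is globally asymptotically stable.

(ii) If $K>K_*$, then (3) has exactly one periodic orbit. This orbit is hyperbolic and exponentially orbitally stable. It attracts every trajectory outside the stable manifold of the origin, which has dimension $n-2$.

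Condition 3 holds automatically when $a=0$. When $a>0$, it limits the size of the disk according to the speed of the slow pole. None of the conditions involves $\varphi$.

The proof occupies the rest of this section and Sections IV and V. There we assume the hypotheses of the theorem, including $K<\bar K$.

We use the strict Kalman–Yakubovich–Popov (KYP) lemma [14] in the following form. Let $H$ have no imaginary eigenvalues. Let $q(\xi,v)$ be a real quadratic form whose Hermitian extension is positive at $((j\omega I-H)^{-1}B,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then some symmetric $S$ satisfies $\xi^TS(H\xi+Bv)<q(\xi,v)$ for all $(\xi,v)\neq0$.

The disk yields two nested dominance cones. Put $\xi_0=-A_q^{-1}B_q$ and $p^T=-C_qA_q^{-1}$.

**Lemma 2.** Let $|\bar z|^2=Cz_v^2+Lz_i^2$. There is an inner product norm $\|\cdot\|$ such that both

$$N(z)=|\bar z|^2-\|z_\xi\|^2\quad\text{and}\quad N_\sigma(z)=|\bar z|^2-\sigma^{-2}\|z_\xi\|^2$$

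satisfy (5) for all $k\ge0$. Moreover,

$$\|\xi_0\|\le\sigma h\sqrt C,\qquad |p^T\xi|\le h\sqrt C\,\|\xi\|\quad\text{for all }\xi.\tag{6}$$

*Proof.* Let $y=(\lambda C-D_q)v-C_q\xi$, the output of $\lambda C-Q$. By Conditions 1 and 2 and the KYP lemma, some symmetric $S_0$ satisfies

$$\xi^TS_0\big((A_q+\lambda I)\xi+B_qv\big)<(y-mv)(Mv-y)$$

for $(\xi,v)\ne0$. Taking $v=0$ shows that $S_0>0$, since $A_q+\lambda I$ is Hurwitz.

The right side is at most $(\sqrt M\pm\sqrt m)^2vy$, for either sign. Hence both matrices $S_\pm=S_0/(\sqrt M\pm\sqrt m)^2$ satisfy

$$\xi^TS_\pm\big((A_q+\lambda I)\xi+B_qv\big)<vy,\qquad(\xi,v)\ne0.\tag{7}$$

Set $\|\xi\|^2=\xi^TS_+\xi$, and note that $S_-=\sigma^{-2}S_+$. At $z=(v,i,\xi)$, the left side of (5) for the two forms equals

$$2kv^2+2(\lambda-a)Li^2+2\Big[vy-\xi^TS_\pm\big((A_q+\lambda I)\xi+B_qv\big)\Big].$$

This is positive definite, uniformly in $k\ge0$.

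By the maximum principle, $Q(0)$ lies in the disk, so $\lambda C-Q(0)<M$. Inequality (7) for $S_-$ at $(\xi_0,1)$ gives $\lambda\,\xi_0^TS_-\xi_0<\lambda C-Q(0)$. For $S_+$ at $(S_+^{-1}p,1)$, it gives $\lambda\,p^TS_+^{-1}p<\lambda C-Q(0)$. Since $M/\lambda=h^2C$, these imply (6). ∎

**Definition 2.** An ordered pair $(y,z)$ of vectors is *positive* if $y_vz_i-y_iz_v>0$ and $N$ is positive definite on the plane that they span.

Positive pairs form an open set. This set is connected: shrinking the $\xi$ components to zero preserves positivity, and the $2\times2$ matrices of positive determinant form a connected set.

The map $z\mapsto\bar z$ is injective on any plane where $N$ is positive definite. So the determinant $y_vz_i-y_iz_v$ cannot vanish along a continuous family of bases of such planes. By Lemma 1(a), the forward flow of $\dot z=A_{k(t)}z$, with $k(t)\ge0$, therefore preserves positive pairs.

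Define

$$w=(aL,\,1,\,aL\xi_0),\qquad \ell(z)=Lz_i-aL(Cz_v-p^Tz_\xi),\qquad \Theta z=\ell(z)\,b-z_vw.$$

When $a=0$, the vector $\Theta z$ is a scaled quarter turn of $\bar z$, with zero $\xi$ component. Condition 3 keeps $\Theta$ close enough to this when $a>0$.

**Lemma 3.** If $N_\sigma(z)>0$, then $(\Theta z,z)$ is a positive pair.

*Proof.* Normalize $|\bar z|=1$, so that $\|z_\xi\|<\sigma$. Let $\delta=a\sqrt{LC}$. Direct substitution gives

$$\sqrt{C/L}\,(\Theta z+aLz)=Jz+\delta r,$$

where

$$Jz=\big(\sqrt{L/C}\,z_i,\,-\sqrt{C/L}\,z_v,\,0\big),\qquad r=\big(-z_v+p^Tz_\xi/C,\ z_i,\ z_\xi-z_v\xi_0\big).$$

The projections of $Jz$ and $z$ are orthonormal and have positive determinant. By (6), $|\bar r|\le1+\sigma h$ and $\|r_\xi\|\le\sigma+\sigma h$.

For $\eta\in[0,1]$, consider $y=z\cos\theta+(Jz+\eta\delta r)\sin\theta$. By the triangle inequality,

$$|\bar y|-\|y_\xi\|\ge1-\sigma|\cos\theta|-\delta(1+\sigma+2\sigma h)|\sin\theta|.$$

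The right side is positive by the Cauchy–Schwarz inequality and Condition 3. Thus $Jz+\eta\delta r$ and $z$ span a plane on which $N$ is positive definite, for every $\eta\in[0,1]$. The pair is positive at $\eta=0$, hence also at $\eta=1$. Positive rescaling of the first vector, and adding to it a multiple of the second, preserve positivity. ∎

## IV. The onset of instability

Put $\beta=1+aLQ(0)$. By (4),

$$\det(-A_k)=\frac{\det(-A_q)}{LC}(\beta-aLk).$$

Stability of $A$ gives $\beta>0$, and $G(0)=aL/\beta$. Let $e(v)=\beta v-aL\varphi(v)$. Since $K<\bar K$, we have $e'(v)\ge\beta-aLK>0$. Substitution in (3) gives

$$\ell(f(x))=e(v),\qquad \partial f(x)\,w=-e'(v)\,b.\tag{8}$$

By the first identity, an equilibrium has $v=0$. So the origin is the only equilibrium.

By Lemma 1(b), each $A_k$ with $k\ge0$ has two *dominant* eigenvalues in $\Re s>-\lambda$, and the others lie in $\Re s<-\lambda$. Denote the corresponding invariant subspaces by $E_k$ and $F_k$.

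**Proposition 1.** There is $K_*\in(0,\bar K)$ such that both dominant eigenvalues have negative real part for $0\le k<K_*$ and positive real part for $K_*<k<\bar K$. At $k=K_*$ they equal $\pm j\omega_*$ with $\omega_*>0$. No other $k\ge0$ gives a nonzero imaginary eigenvalue.

*Proof.* Let $\Pi_k$ be the projection onto $E_k$ along $F_k$, which is smooth in $k$. The sum of the dominant eigenvalues is $\tau(k)=\operatorname{tr}(A_k\Pi_k)$. The derivative of $\Pi_k$ maps $E_k$ into $F_k$ and $F_k$ into $E_k$, so it contributes nothing to the derivative of the trace. Hence $\tau'(k)=(\Pi_kb)_v$.

The bilinear form of $N$ satisfies $N(b,z)=z_v$. Therefore

$$2\tau'(k)=N(b)+N(\Pi_kb)-N(b-\Pi_kb)\ge N(b)=1/C.\tag{9}$$

We have $\tau(0)<0$, and the product of the dominant eigenvalues has the sign of $\bar K-k$. It remains to show that $\tau$ becomes positive before $\bar K$. For $a=0$ this follows from (9).

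Let $a>0$. Then $A_{\bar K}w=0$, so the dominant eigenvalues at $\bar K$ are $0$ and $\tau(\bar K)$. Differentiating (4) at $s=0$ gives

$$\operatorname{sgn}\tau(\bar K)=-\operatorname{sgn}Y'(0).\tag{10}$$

Lemma 1(a), applied to the constant solution $w$, gives $N_\sigma(w)>0$. By Lemma 3, the pair $(\Theta w,w)$ has positive determinant. This determinant equals $\ell(w)/C=-a^2L^2Y'(0)/C$. Thus $Y'(0)<0$ and $\tau(\bar K)>0$. ∎

By (4), this proves the statement about $\omega_*$ and $K_*$ in Theorem 1.

For $\kappa\in[0,1]$, let $\Sigma_\kappa$ denote (3) with $\kappa\varphi$ in place of $\varphi$. The next lemma describes these systems near the origin.

**Lemma 4.** Fix $\kappa\in[0,1]$.

(a) If $\kappa K\ne K_*$, there is a neighborhood of the origin that meets no periodic orbit of $\Sigma_{\kappa'}$ for any $\kappa'$ close to $\kappa$. If $\kappa K>K_*$, every solution of $\Sigma_\kappa$ with $N(x(0))>0$ is bounded away from the origin for $t\ge0$.

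(b) Let $\kappa K=K_*$ and $\kappa_\nu\to\kappa$. Let $x_\nu$ be nonzero solutions of $\Sigma_{\kappa_\nu}$ that are bounded on $\mathbb R$, with $x_\nu(0)\to0$. Then a subsequence of $x_\nu/|x_\nu(0)|$ converges locally uniformly to a nonzero solution $z$ of $\dot z=A_{K_*}z$ in $E_{K_*}$. The pair $(z,\dot z)$ is positive.

*Proof.* (a) If $\kappa K<K_*$, a quadratic Lyapunov function for $A_{\kappa K}$ works in a fixed neighborhood of the origin for all nearby $\kappa'$.

If $\kappa K>K_*$, take positive definite forms $V_1$ on $E_{\kappa K}$ and $V_2$ on $F_{\kappa K}$ such that $V=V_1-V_2$ has positive definite derivative along $A_{\kappa K}$. The cone $\{N\ge0\}$ meets $F_{\kappa K}$ only at zero. After scaling down $V_2$, the form $V$ is therefore comparable to $|x|^2$ on this cone.

Hence there is $\rho>0$ such that $\dot V>0$ whenever $N(x)\ge0$ and $0<V(x)\le\rho$, for all $\kappa'$ close to $\kappa$. By Lemma 1(a), a solution with $N(x(0))>0$ satisfies $V(x(t))\ge\min\{\rho,V(x(0))\}$ for $t\ge0$. A periodic orbit lies in the cone, and $\dot V=0$ at its minimum of $V$. That minimum therefore exceeds $\rho$.

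(b) By Gronwall's inequality, $x_\nu\to0$ locally uniformly. The normalized solutions solve $\dot z=A_{k_\nu(t)}z$ with $k_\nu\to K_*$ locally uniformly, so a subsequence converges. The limit satisfies $N(z(t))\ge0$ for all $t$. Its component in $E_{K_*}$ is periodic. A nonzero component in $F_{K_*}$ would grow without bound as $t\to-\infty$ and make $N$ negative. Hence $z$ lies in $E_{K_*}$.

The eigenvalues on $E_{K_*}$ are not real. So $(y,A_{K_*}y)$ is a basis of $E_{K_*}$ for every nonzero $y\in E_{K_*}$, and its determinant has constant sign. When $\bar y=(1,0)$, this determinant is $1/L>0$. ∎

## V. Stability and uniqueness of the oscillation

We correct the dilation field $x$ in the direction $w$. Define

$$X(x)=x-u(v)\,w,\qquad u(v)=\frac1{e(v)}\int_0^v\big(\varphi(\zeta)-\zeta\varphi'(\zeta)\big)\,d\zeta,\qquad u(0)=0.$$

**Lemma 5.** The function $u$ is $C^1$, with $u'(0)=0$ and $u'(v)>0$ for $v\ne0$. Along solutions of (3),

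$$\frac{d}{dt}X(x)=\partial f(x)\,X(x)+u'(v)\,\Theta f(x).\tag{11}$$

*Proof.* Let $\Psi(v)=\int_0^v\varphi$, so that $ue=2\Psi-v\varphi$. For $v\neq0$,

$$e(v)^2u'(v)=2\int_0^ve(\zeta)\big(\varphi'(\zeta)-\varphi'(v)\big)\,d\zeta.$$

Indeed, both sides equal $2\beta(v\varphi-\Psi)-aL\varphi^2-(\beta v^2-2aL\Psi)\varphi'$. The right side is positive by Definition 1, and it is $o(v^2)$ as $v\to0$. Also $u(v)=o(v)$. This proves the first claim.

We have $f(x)-\partial f(x)x=(\varphi-v\varphi')b=(ue)'b$. Using (8),

$$\frac{d}{dt}X-\partial f\,X=(ue)'b-u'\dot v\,w-ue'b=u'\,(eb-\dot vw)=u'\,\Theta f.$$

This is (11). ∎

Consider a periodic orbit of period $T$. Of its two multipliers on the subspace $E$ of Lemma 1(b), one equals $1$. Call the other $\mu$. The remaining multipliers have modulus less than $e^{-\lambda T}$, so $\mu$ decides stability.

**Proposition 2.** Every periodic orbit has $\mu>0$ and $\mu\ne1$, and is therefore hyperbolic. If $(X(x),f(x))$ is a positive pair at some point of the orbit, then $\mu<1$.

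*Proof.* Take any point $x_0=x(0)$ of the orbit. Let $\Phi(t,t_0)$ be the transition matrix of the variational equation, and let $\Phi=\Phi(T,0)$ have the splitting $E\oplus F$. Write $y^E$ for the component of $y$ in $E$, and set

$$\Delta(y,z)=y^E_vz^E_i-y^E_iz^E_v.$$

A plane on which $N$ is positive definite meets $F$ only at zero. So $\Delta$ does not vanish on positive pairs. It is positive on the positive pairs contained in $E$, and by connectedness it is positive on all positive pairs.

We also have $\Delta(\Phi y,\Phi z)=\mu\,\Delta(y,z)$. Since $\Phi$ preserves positive pairs, $\mu>0$.

Write $f_t=f(x(t))$. Variation of constants in (11) gives

$$X(x_0)=\Phi X(x_0)+\int_0^Tu'(v(t))\,\Phi(T,t)\Theta f_t\,dt.$$

Apply $\Delta(\cdot,f_0)$ and use $f_0=\Phi(T,t)f_t$. This yields

$$(1-\mu)\,\Delta\big(X(x_0),f_0\big)=\int_0^Tu'(v(t))\,\Delta\big(\Phi(T,t)\Theta f_t,\ \Phi(T,t)f_t\big)\,dt.\tag{12}$$

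The velocity $f_t$ is a nonzero bounded solution of the variational equation, so $N_\sigma(f_t)>0$ by Lemma 1(a). By Lemma 3, the pair $(\Theta f_t,f_t)$ is positive, and so is its image under $\Phi(T,t)$. Moreover, $v$ is not identically zero, since $A$ is Hurwitz. By Lemma 5, the right side of (12) is strictly positive. This gives $\mu\neq1$ and the last claim. ∎

**Proposition 3.** Every periodic orbit of (3) has $\mu<1$, and is therefore exponentially orbitally stable.

*Proof.* Proposition 2 applies to $\Sigma_\kappa$ for every $\kappa\in(0,1]$, and $\Sigma_0$ has no periodic orbit. Let $U$ be the set of $\kappa\in[0,1]$ for which $\Sigma_\kappa$ has a periodic orbit with $\mu>1$. Hyperbolic orbits persist under small perturbations, so $U$ is open in $[0,1]$. Since $0\notin U$, it suffices to show that $U$ is closed.

Let $\kappa_\nu\in U$ converge to $\kappa$, and let $\Gamma_\nu$ be corresponding orbits with $\mu>1$. They lie in a fixed ball, because $A$ is Hurwitz and $\varphi$ is bounded.

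We claim that they are also uniformly bounded away from the origin. Otherwise, along a subsequence, there are $x_\nu\in\Gamma_\nu$ with $x_\nu\to0$. Lemma 4(a) forces $\kappa K=K_*$. Let $X_\nu$ and $f_\nu$ be the fields associated with $\Sigma_{\kappa_\nu}$. The estimate $u(v)=o(v)$ is uniform in $\kappa_\nu$. By Lemma 4(b), a subsequence of

$$\big(X_\nu(x_\nu),f_\nu(x_\nu)\big)/|x_\nu|$$

converges to a positive pair. Positive pairs form an open set, so Proposition 2 gives $\mu<1$ for some $\Gamma_\nu$. This contradiction proves the claim.

A subsequence of the periodic solutions now converges locally uniformly to a solution of $\Sigma_\kappa$ that is bounded, and bounded away from zero, on $\mathbb R$. By Lemma 1(c), the closure of its trajectory contains a periodic orbit $\Gamma$.

Suppose that $\Gamma$ has $\mu<1$. Then, for all parameters close to $\kappa$, the Poincaré map is a contraction of a fixed small ball in a section of $\Gamma$, in a suitable norm. For large $\nu$ the orbit $\Gamma_\nu$ meets this ball, so it is the stable orbit through the fixed point. This is a contradiction. By Proposition 2, $\Gamma$ has $\mu>1$, and $\kappa\in U$. ∎

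*Proof of Theorem 1.* By Proposition 3, every periodic orbit has an open basin of attraction. By Lemma 1(c), every $\omega$-limit set contains the origin or a periodic orbit. In the second case the trajectory belongs to the basin of that orbit.

*Case $K<K_*$.* The origin is asymptotically stable. Its basin and the basins of the periodic orbits partition $\mathbb R^n$ into open sets. By connectedness, the basin of the origin is $\mathbb R^n$.

*Case $K=K_*$.* A periodic orbit would be hyperbolic and would persist in $\Sigma_\kappa$ for some $\kappa<1$. This contradicts the first case, so there is none.

Suppose that a nonzero solution $x$ is bounded on $\mathbb R$. By Lemma 1(c), its $\alpha$- and $\omega$-limit sets both contain the origin. Apply Lemma 4(b) to time shifts of $x$. The projected limit solution runs around an ellipse centered at zero and crosses the half line $\{i=0,\ v>0\}$ transversally. Hence $\bar x(t)$ crosses this half line at points tending to zero, along one sequence of times tending to $+\infty$ and another tending to $-\infty$.

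The half line is transversal to the planar system of Lemma 1(c), since $di/dt=v/L>0$ on it. Successive crossings of a transversal are monotone [15, Chapter 11]. A monotone sequence of positive numbers cannot approach zero in both directions. Thus $\mathcal A=\{0\}$, and every trajectory converges to the origin.

If the origin were not Lyapunov stable, solutions starting arbitrarily close to it would first reach a fixed sphere at times tending to infinity. Shifting these times to zero and passing to a limit would give a nonzero point of $\mathcal A$. This proves (i).

*Case $K_*<K<\bar K$.* By Proposition 1, the origin is hyperbolic and its stable manifold $W$ has dimension $n-2$.

If $N(x(t))\le0$ for all $t\ge0$, then (5) gives $\int_0^\infty e^{2\lambda t}|x|^2dt<\infty$. Since $\dot x$ is bounded, $x(t)\to0$. So every trajectory outside $W$ enters $\{N>0\}$. By Lemma 4(a), it is then bounded away from the origin. The basins of the periodic orbits therefore partition $\mathbb R^n\setminus W$ into open sets.

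It remains to check that $\mathbb R^n\setminus W$ is nonempty and connected. The manifold $W$ is a countable union of $C^1$ images of $\mathbb R^{n-2}$, so it has measure zero. For $x\notin W$, the lines joining $x$ to points of $W$ form a countable union of $C^1$ images of $\mathbb R^{n-1}$, which also has measure zero. Any two points outside $W$ can therefore be joined, through almost any third point, by two segments that avoid $W$.

Hence there is exactly one basin, and exactly one periodic orbit. This proves (ii). ∎

## VI. Design with RLC and RC controllers

We now take $P$ proper and positive real. A capacitive term of the plant can be absorbed into $C$. Both designs in [1] use the condition

$$\sup_\omega\ \Re\,2P(j\omega-\lambda)+\frac1R<\lambda C.\tag{13}$$

**Theorem 2.** Let $Z^{-1}(s)=Cs+1/R+1/(Ls)$ and $\lambda>0$. Suppose that all poles of $P$ satisfy $\Re s<-\lambda$ and that (13) holds. Then the conclusions of Theorem 1 hold for every sigmoid, with no upper bound on its slope. Moreover, $K_*<\lambda C$.

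*Proof.* Take $a=0$ and $Q=1/R+2P$. The Nyquist plot of $Q(s-\lambda)$ is a compact subset of the half plane to the left of $\lambda C$. It therefore lies in the disk of Condition 2 for small $m$ and large $M$. Condition 3 reduces to $\sigma<1$, and $\bar K=\infty$. Finally, $K_*=\Re Q(j\omega_*)<\lambda C$ by the maximum principle. ∎

The hypotheses are those of [1, Theorem 3], which gives a stable limit cycle for an unspecified large gain. They do not involve $L$, so they cover both nearly harmonic and relaxation oscillations. Every asymptotically stable passive plant meets them if $\lambda$ is small and $C$ is large.

For an RC controller, some condition on the slow pole is needed even for existence. The next theorem identifies it.

**Theorem 3.** Let $Z^{-1}(s)=Cs+1/R$. Suppose that (13) holds and that $P$ has exactly one pole in $\Re s\ge-\lambda$, a simple pole at $-a$ with $0<a<\lambda$.

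(i) If $Y'(0)<0$, there is $K_*\in(0,\bar K)$ such that the loop has a periodic orbit for every sigmoid of slope in $(K_*,\bar K)$.

(ii) If $Y'(0)\ge0$, the loop has no periodic orbit for any sigmoid.

*Proof.* Use the state $(v,\xi)$, where $\xi$ is now a minimal state of $1/R+2P$. By (13) and the KYP lemma, a symmetric $S$ satisfies (7). By the Lyapunov inertia theorem, $S$ has one negative eigenvalue and the others are positive. Thus $N=Cv^2-\xi^TS\xi$ has signature $(2,n-2)$, satisfies (5) for all $k\ge0$, and has $N(b,z)=z_v$.

Lemma 1 applies after diagonalizing $N$, and the derivations of (9) and (10) are unchanged. So $\tau$ increases strictly from $\tau(0)<0$, and $\tau(\bar K)$ has the sign of $-Y'(0)$. The product of the dominant eigenvalues again has the sign of $\bar K-k$.

In case (i), let $K_*$ be the zero of $\tau$. For $K\in(K_*,\bar K)$, the origin is the only equilibrium and both dominant eigenvalues are unstable. The proof of Lemma 4(a) gives a bounded trajectory that stays away from the origin. Lemma 1(c) then gives a periodic orbit.

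In case (ii), the sum of the dominant eigenvalues is negative for $k<\bar K$, and their product is nonpositive for $k\ge\bar K$. Hence $Y(j\omega)\notin[0,\infty)$ for $\omega>0$. Passivity gives $\Re Y(j\omega)>0$, so $\Im Y(j\omega)$ has one strict sign for $\omega>0$.

A periodic voltage with frequency $\omega$ and Fourier coefficients $v_l$ satisfies Groszkowski's identity [16],

$$0=\frac1T\int_0^T\varphi(v)\dot v\,dt=2\sum_{l\ge1}l\omega\,\Im Y(jl\omega)\,|v_l|^2.$$

Thus $v$ is constant, and so is the periodic state. ∎

Theorem 3 corrects [1, Theorem 4]. The data $P(s)=1/(4s+4)$, $R=1/2$, $C=1$, $\lambda=3$ satisfy all hypotheses of that theorem. However, $Y'(0)=1/2$, so this circuit never oscillates.

Uniqueness for an RC design follows from Theorem 1 whenever its conditions hold after the slow pole is separated as in (2). For a first order plant as in Theorem 3, with positive residue, $Q$ is constant and $\sigma$ can be arbitrarily small. Condition 3 then becomes $a^2LC<1$, which is exactly $Y'(0)<0$. The criterion is therefore sharp in that case.

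Finally, the hypotheses of Theorem 1 cannot be replaced by those of the inverse circle criterion for dominance. In terms of $G$, the latter require two poles to the right of $\Re s=-\lambda$, none on that line, and $\Re G(j\omega-\lambda)<1/K$.

**Proposition 4.** There are a passive plant, an RLC controller and a current $I$ for which the hypotheses of [1, Theorem 2] hold, the only equilibrium is asymptotically stable, and there are at least two periodic orbits.

*Proof.* For small $\epsilon>0$, let

$$G(s)=\frac{10s}{s^2+2s+2}+\frac{4.1\,\epsilon s}{s^2+\epsilon s+1}.$$

This function is stable and positive real. Its inverse $Y$ has poles at $0$ and $\infty$, and $\Re Y(j\omega)$ has a positive lower bound. Removing these two poles and a small conductance writes $Y=Cs+1/R+1/(Ls)+2P$ with $P$ passive. Since $G(0)=0$, the origin is the only equilibrium.

The first term of $G$ has modulus at most $5$ on the imaginary axis. Fix a small $\lambda>0$ and then take $\epsilon$ small. Then $|G(j\omega-\lambda)|<5.5$ and $G$ has two dominant poles. So [1, Theorem 2] applies for all $K\le1/5.5$.

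Put $s=j+\epsilon\zeta$ and $\rho=1/k-4$. As $\epsilon\to0$, the equation $kG(s)=1$ becomes $4.1/(1+2\zeta)=\rho-2j$. This gives

$$\Re\zeta=-\frac{(\rho-1.6)(\rho-2.5)}{2(\rho^2+4)}.$$

By the implicit function theorem, the dominant eigenvalues cross the imaginary axis transversally at a gain $K_H$ near $1/5.6$. They cross from right to left as the gain increases.

Near zero, (1) reads $\varphi(v)=Kv-\gamma v^3+O(v^5)$, with $\gamma=k_n^2/(8K)>0$. The Hopf bifurcation theorem [17] gives a branch of periodic orbits of small amplitude $\alpha$. Their first Fourier coefficient gives

$$Y(j\omega)=K-\tfrac34\gamma\alpha^2+O(\alpha^4).$$

By transversality, $\Im Y(j\omega)$ has a simple zero at the crossing frequency. Hence $K=K_H+\frac34\gamma\alpha^2+O(\alpha^4)>K_H$. A small orbit $\Gamma$ thus coexists with a stable origin. By exchange of stability, $\Gamma$ is hyperbolic with one unstable multiplier.

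The loop is strictly 2-dominant, so Lemma 1(c) applies in suitable coordinates. The local unstable manifold of $\Gamma$ is a surface in $\mathcal A$. By invariance of domain, its projection is a neighborhood of the projected orbit, which is therefore a repeller of the planar system.

Take a point of this surface that projects to the side of the orbit not containing the origin. Its $\omega$-limit set avoids both $\Gamma$ and the origin. By Lemma 1(c), it contains a second periodic orbit. ∎

## VII. Example: a unique oscillation of a DC motor

For the motor parameters in [1],

$$2P(s)=\frac{4(s+10)}{s^2+14s+41}=\frac{r_1}{s+p_1}+\frac{r_2}{s+p_2},$$

where $p_{1,2}=7\mp2\sqrt2$ and $r_{1,2}=2\pm3/\sqrt2$. The transistor gain is $k_n=5$.

The three RLC designs have $R=100$ and $(L,C)=(1,1)$, $(1,5)$, $(5,1)$. Since $r_2<0$,

$$\Re\,2P(j\omega-2)\le\frac{r_1}{p_1-2}<1.9.$$

Theorem 2 therefore applies with $\lambda=2$. Solving $\Im Y(j\omega_*)=0$ gives $K_*\approx0.918$, $0.974$ and $0.971$, respectively. Each design has a unique, almost globally attracting oscillation for every current $I\ge0.2$. This includes the value $I=2$ simulated in [1].

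The RC design has $R=1.5$, $C=0.1$ and $\lambda=8$. In (2), take $a=p_1$, $L=1/r_1$ and $Q(s)=2/3+r_2/(s+p_2)$. The Nyquist plot of $\lambda C-Q(s-\lambda)$ is the circle with diameter approximately $[0.1333,\,0.1997]$. We may take $m=0.13$ and $M=0.2$. Then $\sigma\approx0.107$ and $h=0.5$, and the left side of Condition 3 is approximately $0.63$.

Theorem 1 applies, with $K_*\approx1.078$ and $\bar K\approx1.642$. The oscillation is unique and almost globally attracting for all $0.24\le I\le0.53$. This includes the value $I=0.5$ used in [1].

## VIII. Conclusions

For stable networks of the form (2), a disk condition on the fast part of the admittance determines the global behavior of the cross coupled loop for every sigmoid of slope below $1/G(0)$. The loop converges to the origin up to the threshold $K_*$ and has one almost globally attracting limit cycle above it. For RLC controllers this holds at all gains, under the hypotheses that previously gave existence at large gain.

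For RC controllers, we have not proved uniqueness under the hypotheses of Theorem 3(i) alone, nor at the boundary slope $K=1/G(0)$. The dilation argument also relies on linearity of the plant, so nonlinear plants remain open.

## References

[1] W. Che, T. Chaffey and F. Forni, "Analog cross coupled controller for oscillations: modeling and design via dominant system theory," arXiv:2203.16300, 2022.

[2] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[3] F. A. Miranda-Villatoro, F. Forni and R. Sepulchre, "Analysis of Lur'e dominant systems in the frequency domain," *Automatica*, vol. 98, 2018; arXiv:1710.01645.

[4] R. A. Smith, "Existence of periodic orbits of autonomous ordinary differential equations," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 85, 1980.

[5] R. A. Smith, "Orbital stability for ordinary differential equations," *J. Differential Equations*, vol. 69, 1987.

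[6] M. Anikushin, "The Poincaré-Bendixson theory for certain compact semi-flows in Banach spaces," arXiv:2001.08627, 2020.

[7] R. Katz, G. Giordano and M. Margaliot, "Instability of equilibrium and convergence to periodic orbits in strongly 2-cooperative systems," arXiv:2503.09155, 2025.

[8] G.-B. Stan and R. Sepulchre, "Analysis of interconnected oscillators by dissipativity theory," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[9] J. M. Gonçalves, A. Megretski and M. A. Dahleh, "Global stability of relay feedback systems," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[10] J. L. Massera, "Sur un théorème de G. Sansone sur l'équation de Liénard," *Boll. Un. Mat. Ital. (3)*, vol. 9, 1954.

[11] A. Gasull and H. Giacomini, "Some applications of the extended Bendixson-Dulac theorem," arXiv:1305.3402, 2013.

[12] C. Cao, H. Chen and Y. Tang, "New criteria for upper bounds on the number of limit cycles in Liénard systems," arXiv:2610.30417, 2026.

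[13] A. Guillamon and M. Sabatini, "Geometric tools to determine the hyperbolicity of limit cycles," *J. Math. Anal. Appl.*, vol. 331, 2007.

[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

[15] M. W. Hirsch and S. Smale, *Differential Equations, Dynamical Systems, and Linear Algebra*. Academic Press, 1974.

[16] J. Groszkowski, "The interdependence of frequency variation and harmonic content, and the problem of constant-frequency oscillators," *Proc. IRE*, vol. 21, 1933.

[17] B. D. Hassard, N. D. Kazarinoff and Y.-H. Wan, *Theory and Applications of Hopf Bifurcation*. Cambridge University Press, 1981.
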